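# A One-Inequality Proof of the LMI Convergence Certificate for Proximal Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we simplify the proof of a theorem of Fazlyab, Ribeiro, Morari, and Preciado, in which a Linear Matrix Inequality (LMI) certifies a convergence rate for minimizing the sum of a smooth convex function and a closed proper convex function. The theorem applies to linear systems in feedback with the generalized gradient mapping whose next iterate is the proximal gradient step, and to Lyapunov functions with nondecreasing weights. Its existing proof rests on a descent inequality and a separately derived Integral Quadratic Constraint (IQC). We show that the descent inequality, once it carries a free scale parameter, also yields the IQC. The resulting proof is self-contained and treats all positive stepsizes at once. It does not use cocoercivity, nonexpansiveness of the proximal operator, or a Lipschitz estimate for the gradient step.

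**Index Terms**—Proximal Algorithms, Linear Matrix Inequalities, Lyapunov Functions, Integral Quadratic Constraints.

## I. INTRODUCTION

Proximal algorithms minimize the sum of a smooth and a nonsmooth convex function by combining gradient steps on the first with proximal steps on the second. Their convergence rates can often be certified by a small semidefinite program. Lessard et al. [3] obtained exponential rates in this way through IQCs, and Hu and Lessard [4] analyzed Nesterov's method through dissipativity. Fazlyab et al. [1, Theorem 1] gave one LMI for proximal algorithms that covers exponential and subexponential rates; see also [2]. Our aim is to prove their theorem from fewer ingredients.

The proof in [1] needs two estimates. The first is a descent inequality, which goes back to Nesterov [6] and to Beck and Teboulle [5, Lemma 2.3]. The second, quoted in [1] without proof, is an IQC expressing the sharp bound on the distance to a minimizer after one proximal gradient step. This bound is customarily derived by estimating the gradient step and the proximal operator separately. Taylor et al. [7, Theorem 3.1] instead derive it from interpolation inequalities, with one sum-of-squares identity for each of two stepsize regimes.

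The arguments closest to ours concern a single smooth function. Berger et al. [8, Theorem 4.1] and Wachsmuth and Wachsmuth [9, Lemma 2.1] deduce Lipschitz continuity of a gradient by evaluating quadratic bounds at the vertices of a parallelogram. We borrow this choice of points from them.

In this paper, we place one diagonal of the parallelogram along the output of the proximal step. The gradient terms then cancel against the subgradient inequality of the nonsmooth function, and what remains is a scaled descent inequality (Lemma 1). At scale one, it is the first estimate. Added to its own instance at the minimizer, it gives the second (Proposition 1). The certificate follows by the same weighted sum as in [1] (Theorem 1). We state the theorem with one tacit hypothesis of [1] made explicit and with misprints corrected; Section IV-B shows that these changes are forced. All proofs are in the Appendix, and none relies on a cited result.

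**Notation and Preliminaries.** We write $\|\cdot\|$ for the Euclidean norm and $\mathbb S^n_+$ for the positive semidefinite $n\times n$ matrices. For $0\le m_f\le L_f<\infty$, the class $\mathcal F(m_f,L_f)$ consists, as in [1], of the differentiable functions $f:\mathbb R^d\to\mathbb R$ such that, for all $x,y$,

$$\frac{m_f}{2}\|x-y\|^2\le f(x)-f(y)-\nabla f(y)^\top(x-y)\le\frac{L_f}{2}\|x-y\|^2. \tag{1}$$

The class $\mathcal F(0,\infty)$ consists of the closed proper convex functions $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. The inclusion $s\in\partial g(z)$ means that $z\in\operatorname{dom}(g)$ and

$$g(z)-g(x)\le s^\top(z-x)\quad\text{for all }x\in\operatorname{dom}(g). \tag{2}$$

For differentiable $h$, we have the usual optimality condition

$$z\text{ minimizes }h+g\quad\Longrightarrow\quad-\nabla h(z)\in\partial g(z). \tag{3}$$

Indeed, minimality and convexity of $g$ give $0\le h(z+t(x-z))-h(z)+t(g(x)-g(z))$ for $0<t\le1$. Divide by $t$ and let $t\downarrow0$.

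## II. PROXIMAL ALGORITHMS IN FEEDBACK FORM

Throughout, $f\in\mathcal F(m_f,L_f)$, $g\in\mathcal F(0,\infty)$, and the stepsize $\alpha>0$ is arbitrary. We assume that a minimizer

$$x_*\in\arg\min_{x\in\mathbb R^d}\{F(x)=f(x)+g(x)\} \tag{4}$$

exists.

### A. State-space Model

Following [1], an algorithm is a recursion

$$\xi_{k+1}=A_k\xi_k+B_ku_k,\qquad y_k=C_k\xi_k,\qquad u_k=\phi(y_k),\qquad x_k=E\xi_k, \tag{5}$$

with $\xi_k\in\mathbb R^n$ and $x_k,y_k,u_k\in\mathbb R^d$. The map $\phi$ is defined below. The minimizer is represented by a state $\xi_*$ satisfying

$$A_k\xi_*=\xi_*,\qquad C_k\xi_*=E\xi_*=x_*\qquad\text{for all }k\ge0, \tag{6}$$

and the next iterate is the proximal gradient step from $y_k$:

$$x_{k+1}=y_k-\alpha u_k\qquad\text{for all }k\ge0. \tag{7}$$

**Example 1 (Classical and Accelerated Methods)** Let $\xi_k=[x_{k-1}^\top\ x_k^\top]^\top$, $E=[0\ \ I_d]$, and

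$$C_k=[-\beta_kI_d\ \ \ (1+\beta_k)I_d],\qquad A_k=\begin{bmatrix}E\\ C_k\end{bmatrix},\qquad B_k=\begin{bmatrix}0\\-\alpha I_d\end{bmatrix}.$$

Then (6) and (7) hold with $\xi_*=[x_*^\top\ x_*^\top]^\top$. This is the accelerated proximal gradient method, and $\beta_k\equiv0$ gives the classical one.

### B. Gradient Mapping and Admissible Triples

The proximal operator and the generalized gradient mapping are

$$\Pi_{g,\alpha}(w)=\arg\min_z\Big\{g(z)+\frac{\|z-w\|^2}{2\alpha}\Big\},\qquad \phi(y)=\frac{y-\Pi_{g,\alpha}(y-\alpha\nabla f(y))}{\alpha}. \tag{8}$$

Call a triple $(y,z,u)$ *admissible* if $u-\nabla f(y)\in\partial g(z)$. Apply (3) first with $h=\frac1{2\alpha}\|\cdot-y+\alpha\nabla f(y)\|^2$ and then with $h=f$. This shows that, for every $y\in\mathbb R^d$,

$$\big(y,\ y-\alpha\phi(y),\ \phi(y)\big)\quad\text{and}\quad(x_*,\,x_*,\,0)\quad\text{are admissible.} \tag{9}$$

No other property of $\phi$ will be used.

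## III. CONVERGENCE ANALYSIS FROM A SINGLE INEQUALITY

### A. Scaled Descent and the Pointwise IQC

The usual descent inequality evaluates $f$ and $g$ at the same two points. Its proof, however, only needs the two pairs of points to differ in the same direction.

**Lemma 1 (Scaled Descent Inequality)** *Let $(y,z,u)$ be admissible and $x\in\operatorname{dom}(g)$. If $\theta\ge0$ and $p,q\in\mathbb R^d$ satisfy $z-x=\theta(p-q)$, then*

$$\theta\big(f(p)-f(q)\big)+g(z)-g(x)\le u^\top(z-x)+\frac\theta2\Big(L_f\|p-y\|^2-m_f\|q-y\|^2\Big). \tag{10}$$

For $u=\phi(y)$ and $z=y-\alpha u$, the choice $(\theta,p,q)=(1,z,x)$ gives the descent inequality

$$F(y-\alpha u)-F(x)\le u^\top(y-x)-\frac{m_f}2\|y-x\|^2+\frac{L_f\alpha^2-2\alpha}{2}\|u\|^2. \tag{11}$$

Adding the instances of (10) for the two triples in (9), at a different scale, gives the next statement.

**Proposition 1 (Pointwise IQC)** *Let $\gamma_f=\max\{|1-\alpha m_f|,|1-\alpha L_f|\}$. For every $y\in\mathbb R^d$,*

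$$\|y-\alpha\phi(y)-x_*\|\le\gamma_f\|y-x_*\|. \tag{12}$$

*Equivalently, after squaring and dividing by $2\alpha$,*

$$\begin{bmatrix}y-x_*\\ \phi(y)\end{bmatrix}^\top Q_\phi\begin{bmatrix}y-x_*\\ \phi(y)\end{bmatrix}\ge0,\qquad Q_\phi=\frac12\begin{bmatrix}\frac{\gamma_f^2-1}{\alpha}I_d&I_d\\ I_d&-\alpha I_d\end{bmatrix}. \tag{13}$$

### B. Lyapunov Function and LMI

For $a_k\ge0$ and $P_k\in\mathbb S^n_+$, the Lyapunov function of [1] takes the values

$$V_k=a_k\big(F(x_k)-F(x_*)\big)+W_k,\qquad W_k=(\xi_k-\xi_*)^\top P_k(\xi_k-\xi_*), \tag{14}$$

with the convention $0\cdot\infty=0$.

**Theorem 1 (Main Result of [1])** *Let $f\in\mathcal F(m_f,L_f)$, $g\in\mathcal F(0,\infty)$, and $\alpha>0$, and let $x_*$ minimize $F=f+g$. Consider a trajectory of (5) satisfying (6) and (7), with $\phi$ given by (8). Suppose that $0\le a_k\le a_{k+1}$, $\sigma_k\ge0$, and $P_k\in\mathbb S^n_+$ satisfy, for all $k\ge0$,*

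$$(a_{k+1}-a_k)M_k^{(0)}+a_kM_k^{(1)}+M_k^{(2)}+\sigma_kM_k^{(3)}\preceq0, \tag{15}$$

*where*

$$\begin{aligned}
M_k^{(0)}&=\frac12\begin{bmatrix}-m_fC_k^\top C_k&C_k^\top\\ C_k&(L_f\alpha^2-2\alpha)I_d\end{bmatrix},\\[4pt]
M_k^{(1)}&=\frac12\begin{bmatrix}-m_f(C_k-E)^\top(C_k-E)&(C_k-E)^\top\\ C_k-E&(L_f\alpha^2-2\alpha)I_d\end{bmatrix},\\[4pt]
M_k^{(2)}&=\begin{bmatrix}A_k^\top P_{k+1}A_k-P_k&A_k^\top P_{k+1}B_k\\ B_k^\top P_{k+1}A_k&B_k^\top P_{k+1}B_k\end{bmatrix},\\[4pt]
M_k^{(3)}&=\begin{bmatrix}C_k&0\\0&I_d\end{bmatrix}^\top Q_\phi\begin{bmatrix}C_k&0\\0&I_d\end{bmatrix}.
\end{aligned}$$

*Then $V_{k+1}\le V_k$ for all $k\ge0$, and whenever $a_k>0$,*

$$F(x_k)-F(x_*)\le\frac{V_0}{a_k}. \tag{16}$$

The points $y_k$ may lie outside $\operatorname{dom}(g)$, as extrapolated points can. Since the proof treats each iteration separately, $\alpha$ may also be replaced throughout by a stepsize $\alpha_k>0$ that depends on $k$.

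### C. Comparison with Existing Proofs

Written out in full, the customary route to Theorem 1 establishes four facts before the final summation:

1. The descent inequality (11) holds.
2. The minimizer $x_*$ is a fixed point of the proximal gradient step.
3. The operator $\Pi_{g,\alpha}$ is nonexpansive.
4. The map $y\mapsto y-\alpha\nabla f(y)$ is $\gamma_f$-Lipschitz.

The fourth takes the most work, because $f$ need not have a Hessian. The textbook argument proves cocoercivity, applies it to $f-\frac{m_f}2\|\cdot\|^2$ (see [6, Theorems 2.1.5 and 2.1.12]), and then distinguishes stepsizes below and above $2/(m_f+L_f)$. The shortest alternative known to us applies the result of [8], [9] to $\frac12\|\cdot\|^2-\alpha f$. This settles the fourth fact and leaves the other three to be proved. The argument of [7] replaces the last three facts together, but it starts from interpolation inequalities that need their own proof. It also separates the two stepsize regimes and the case $m_f=L_f$.

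Here, Lemma 1 costs the same three inequalities as the first fact alone. The other three facts are replaced by one addition and the chain (18), with no case distinction. For $g\equiv0$, that computation is essentially the one in [8], [9]. Our contribution is that the same computation covers a general $g$ with no further step, and that its inputs are instances of the lemma already needed for (11).

## IV. TEST CASES

### A. Classical Proximal Gradient Method

Let $A_k=C_k=E=I_d$ and $B_k=-\alpha I_d$, and suppose $\gamma_f>0$. With

$$a_k=0,\qquad P_k=\gamma_f^{-2k}I_d,\qquad\sigma_k=2\alpha\gamma_f^{-2k-2},$$

the matrix in (15) vanishes, and $V_1\le V_0$ is exactly (12) at $y=x_0$. Hence every proof that (15) makes $V_k$ nonincreasing must also prove Proposition 1 with its exact constant.

### B. Necessity of the Corrections

Theorem 1 departs in three substantive places from the text of [1] available to us. In each place, the literal reading is false. To see this, take

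$$n=d=1,\quad f(x)=\tfrac12x^2,\quad g\equiv0,\quad L_f=1,\quad\alpha=\tfrac12,\quad E=1,\quad B_k=-\tfrac12,\quad P_k=0,\quad x_0=1.$$

Unless stated otherwise, let $A_k=C_k=a_k=1$ and $m_f=\sigma_k=0$. All three trajectories below converge to $x_*=\xi_*=0$.

1. *Relation (7) is tacit in [1].* It holds for both algorithms studied there, and it is needed to apply (11) to $x_{k+1}$. Without it, take $A_0=2$. The matrix in (15) is $\operatorname{diag}(0,-3/8)$ for every $k$, yet $F(x_1)=9/8>1/2=V_0/a_1$.

2. *The weights are called nonincreasing in [1].* They are nondecreasing in its applications and in [2, Theorem 3.1]. For a nonincreasing counterexample, take $A_0=C_0=a_0=6$. The matrix in (15) is again $\operatorname{diag}(0,-3/8)$, yet $F(x_1)=9/2>3=V_0/a_1$.

3. *The lower right block of $Q_\phi$ appears as $-\alpha I_d$ instead of $-\frac\alpha2I_d$.* With that entry and $m_f=1$, the matrix $Q_\phi$ is negative definite. The LMI then holds for $a_0=0$ and large $\sigma_k$, yet $F(x_1)=1/8>0=V_0/a_1$.

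We have also written the matrices in full symmetric block form and included the term $-P_k$ in $M_k^{(2)}$, as in [2, (3.8)]. Omitting this term only makes (15) more restrictive, so that reading is covered as well.

## V. CONCLUSIONS

In this paper, we have derived the LMI certificate of [1], under the hypotheses of Theorem 1, from one scaled descent inequality. The bound on function values and the IQC both follow from it, so the proof needs no separate analysis of the gradient step or the proximal operator.

## APPENDIX

### A. Proof of Lemma 1

Expand $f$ around $y$, using the upper bound in (1) at $p$ and the lower bound at $q$. This gives

$$f(p)-f(q)\le\nabla f(y)^\top(p-q)+\frac{L_f}2\|p-y\|^2-\frac{m_f}2\|q-y\|^2.$$

By admissibility and (2),

$$g(z)-g(x)\le\big(u-\nabla f(y)\big)^\top(z-x).$$

Add $\theta$ times the first inequality to the second. Since $z-x=\theta(p-q)$, the gradient terms cancel, leaving (10). ∎

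### B. Proof of Proposition 1

Place the origin at $x_*$, and let $u=\phi(y)$ and $z=y-\alpha u$. Fix $\theta>\gamma_f$ and define $p,q$ by

$$y=p+q,\qquad z=\theta(p-q). \tag{17}$$

By (9), we may apply Lemma 1 to $(y,z,u)$ with $x=0$, and to $(0,0,0)$ with $x=z$ and $p,q$ interchanged:

$$\begin{aligned}
\theta\big(f(p)-f(q)\big)+g(z)-g(0)&\le\tfrac\theta2\big(L_f\|q\|^2-m_f\|p\|^2\big)+u^\top z,\\
\theta\big(f(q)-f(p)\big)+g(0)-g(z)&\le\tfrac\theta2\big(L_f\|q\|^2-m_f\|p\|^2\big).
\end{aligned}$$

The left-hand sides sum to zero, and (17) gives

$$\alpha u^\top z=(y-z)^\top z=\theta\big(\|p\|^2-\|q\|^2\big)-\|z\|^2.$$

Adding the two inequalities and multiplying by $\alpha$, we therefore obtain

$$\begin{aligned}
\|z\|^2&\le\theta\big((1-\alpha m_f)\|p\|^2+(\alpha L_f-1)\|q\|^2\big)\\
&\le\theta^2\big(\|p\|^2+\|q\|^2\big)=\tfrac12\big(\theta^2\|y\|^2+\|z\|^2\big).
\end{aligned} \tag{18}$$

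The second inequality uses $\theta>\gamma_f$, and the equality is the parallelogram law. Thus $\|z\|\le\theta\|y\|$, and letting $\theta\downarrow\gamma_f$ proves (12). ∎

### C. Proof of Theorem 1

By (7) and (9), $x_k\in\operatorname{dom}(g)$ for $k\ge1$. Suppose for now that $x_0\in\operatorname{dom}(g)$ too. Let $e_k=[(\xi_k-\xi_*)^\top\ u_k^\top]^\top$. From (5) and (6),

$$y_k-x_*=C_k(\xi_k-\xi_*),\qquad y_k-x_k=(C_k-E)(\xi_k-\xi_*),\qquad\xi_{k+1}-\xi_*=[A_k\ \ B_k]\,e_k.$$

Together with (7), these identities give

$$\begin{aligned}
F(x_{k+1})-F(x_*)&\le e_k^\top M_k^{(0)}e_k&&\text{by (11) with }(y,x)=(y_k,x_*),\\
F(x_{k+1})-F(x_k)&\le e_k^\top M_k^{(1)}e_k&&\text{by (11) with }(y,x)=(y_k,x_k),\\
W_{k+1}-W_k&=e_k^\top M_k^{(2)}e_k&&\text{by (14)},\\
0&\le e_k^\top M_k^{(3)}e_k&&\text{by (13) with }y=y_k.
\end{aligned}$$

Sum these lines with the nonnegative weights $a_{k+1}-a_k$, $a_k$, $1$, and $\sigma_k$. The left-hand side is $V_{k+1}-V_k$, and the right-hand side is nonpositive by (15).

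If $x_0\notin\operatorname{dom}(g)$, then $V_1\le V_0$ still holds: either $a_0>0$ and $V_0=\infty$, or $a_0=0$ and the second line is not needed at $k=0$.

Finally, $W_k\ge0$ gives $a_k(F(x_k)-F(x_*))\le V_k\le V_0$, which proves (16). ∎
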